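\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfl}{\boldsymbol{\ell}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\data}{\bfa_1,\ldots,\bfa_k}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Posterior contraction for phylogenetic trees\\ by rounding up branch lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the contraction theorem of Kirichenko, Kelly and Koskela for Bayesian tree reconstruction.
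It rests on one observation: the likelihood of a site, multiplied by an exponential of the total tree length, is nondecreasing in every branch length.
Rounding branch lengths up then reduces the theorem to two elementary moment bounds.
No general contraction theorem, hypothesis tests, Kullback--Leibler bounds or likelihood derivatives are used, and the posterior mass far from the truth is shown to be exponentially small.
For a growing number of leaves we make explicit a scale convention that is implicit in the original proof, and show that it cannot be omitted.
For the Kingman and uniform priors with $n$ leaves and $k$ sites, the same argument gives the Hellinger rate $\sqrt{(n\log k)/k}$ whenever this tends to zero.
\end{abstract}

\section{Introduction}

Bayesian phylogenetics infers the ancestry of $n$ DNA sequences, each observed at $k$ sites, through a posterior distribution on tree topologies and branch lengths.
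A basic question is whether that distribution concentrates around the truth as $k$ grows, and how quickly.

For the topology alone, consistency was proved by \citet{steel}.
Quantitative guarantees for likelihood-based estimators are available when branch lengths are discretized \citep{roch} or bounded \citep{dinh}.
\citet[Theorem~2]{kkk} gave three conditions on a prior which yield a contraction rate without such restrictions, and which allow $n$ to grow with $k$.
Theirs is the only proof of that result known to us, and it has two layers.
The first differentiates the log-likelihood, much as in \citet[proof of Lemma~4.2]{dinh}, to bound the Kullback--Leibler divergence and variation.
The second invokes the general theorem of \citet{ggv}, in the form of \citet[Theorem~8.9]{gvdv}, which in turn relies on the existence of exponentially powerful tests against Hellinger balls.

Our contribution is a direct proof which needs neither layer.
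If the branches of a tree are lengthened by a total of $\delta$, then each site pattern retains at least a fraction $e^{-\gamma\delta}$ of its probability, where $\gamma$ is the largest total mutation rate.
This holds for any number of leaves, and however short the branches are.
Hence the likelihood of every tree in the sieve is dominated, for every data set and up to an explicit factor, by that of one of finitely many rounded-up trees.
What remains is to bound one moment of the numerator in Bayes' formula and one moment of the denominator.

The individual devices are classical.
The monotonicity comes from the uniformization formula of \citet{jensen}.
Upper brackets for likelihoods were used in posterior asymptotics by \citet{barron}, and by \citet{zhang}, whose analysis also avoids tests.
Taking the square root of the numerator is an idea of \citet{walker}, developed for rates by \citet{wlp}.
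Negative moments of the likelihood ratio are used to control the denominator by \citet{shen} and \citet{jiang}.
Proposition~1 of the latter, proved by means of tests, is the general statement closest in form to our calculation.
Our point is that uniformization supplies upper brackets which are themselves multiples of tree likelihoods, so that these devices can be carried out from scratch in a few lines each.
None of the results just mentioned is assumed below.

Section~\ref{s:prelim} fixes the model and states the one lemma we need.
Section~\ref{s:result} states the theorem, Section~\ref{s:examples} treats two standard priors, and Section~\ref{s:discussion} discusses the scope of the argument.
The proofs are in Sections~\ref{s:proofs} and~\ref{s:technical}.
The appendix explains why the scale convention is needed.

\section{Preliminaries}\label{s:prelim}

\subsection{Posterior contraction}

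Let $(P_\theta)_{\theta\in\Theta}$ be strictly positive distributions on a finite set, and let $\Pi$ be a prior on $\Theta$.
The observations $\data$ are independent with law $P_0:=P_{\theta_0}$, and $\bbE$ denotes expectation with respect to them.
The model, prior and true parameter may all depend on $k$.
We write Bayes' formula as
\[
\Pi(A\mid\data)=\frac{Z(A)}{Z(\Theta)},\qquad
Z(A):=\int_A R(P_\theta)\,\Pi(\mathrm{d}\theta),\qquad
R(P):=\prod_{i=1}^k\frac{P(\bfa_i)}{P_0(\bfa_i)}.
\]
The Hellinger metric $d_H$ is given by
\begin{equation}\label{e:hell}
d_H(P,P')^2:=\frac12\sum_{\bfa}\Big(\sqrt{P(\bfa)}-\sqrt{P'(\bfa)}\Big)^2
=1-\sum_{\bfa}\sqrt{P(\bfa)P'(\bfa)}\le\frac12\|P-P'\|_1.
\end{equation}
By independence,
\begin{equation}\label{e:moments}
\bbE Z(A)=\Pi(A),\qquad
\bbE\sqrt{R(P)}=\big(1-d_H(P,P_0)^2\big)^k\le\exp\big(-k\,d_H(P,P_0)^2\big).
\end{equation}
The posterior \emph{contracts at rate} $\eps_k$ if $\Pi(d_H(P_\theta,P_0)>M_k\eps_k\mid\data)\to0$ in probability whenever $M_k\to\infty$.

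\subsection{Trees and their parameters}

We work in the setting of \citet{kkk}.
For $n\ge2$, let $\TTT_n$ be a finite set of topologies with $n$ leaves.
They need not be binary, and each has at most $2n-2$ branches.
A topology $T$ comes with a one-to-one differentiable map $\psi_T$, which sends a parameter $\bfx\in(0,\infty)^{m(T)}$ to a vector of positive branch lengths $(\psi_T(\bfx)_b)_{b\in T}$.
The parameter space $\Theta$ consists of all pairs $\theta=(T,\bfx)$ with $T\in\TTT_n$.
Set
\[
m_n^*:=\max_{T\in\TTT_n}m(T),\qquad
D_n:=\sup_{T,\bfx,i,b}\Big|\frac{\partial\psi_T(\bfx)_b}{\partial x_i}\Big|,
\]
and assume, as they do, that $D_n<\infty$.
The mean value theorem gives
\begin{equation}\label{e:lip}
\|\psi_T(\bfx)-\psi_T(\bfx')\|_\infty\le m_n^*D_n\|\bfx-\bfx'\|_\infty.
\end{equation}
There are no more parameters than branches, so $m_n^*\le2n-2$.
Formally, this is Brouwer's theorem that a nonempty open subset of $\bbR^m$ injects continuously into $\bbR^d$ only if $m\le d$.

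A branch is \emph{external} if it ends in a leaf.
Let $L_f(T)$ be the set of $\bfx$ for which every external branch is longer than $f$, and $U_g(T)$ the set for which every branch is shorter than $g$.
We say that the \emph{scale convention} holds if no parameter exceeds the longest branch:
\begin{equation}\label{e:scale}
\|\bfx\|_\infty\le\|\psi_T(\bfx)\|_\infty\quad\text{for all }T\text{ and }\bfx.
\end{equation}
Equivalently, $U_g(T)\subseteq(0,g)^{m(T)}$ for all $T$ and $g$.
This is automatic when the parameters are branch lengths, or holding times between mergers.

\subsection{The site likelihood}

Alleles lie in a finite set $H$ with $|H|\ge2$.
Fix a strictly positive root distribution $r$ and an irreducible rate matrix $\bfQ$ on $H$.
A topology $T$ with root $v_0$ and arbitrary positive branch lengths $\bfl$ generates the leaf pattern $\bfa\in H^n$ with probability
\begin{equation}\label{e:lik}
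P^T_{\bfl}(\bfa):=\sum r(a_{v_0})\prod_{b=(v,v')\in T}\exp(\ell_b\bfQ)_{a_va_{v'}},
\end{equation}
where the sum runs over the alleles at the internal nodes.
For unrooted trees, $\bfQ$ is taken to be $r$-reversible and any internal node serves as the root.
For $\theta=(T,\bfx)$ we put $P_\theta:=P^T_{\psi_T(\bfx)}$.

Let $\gamma$ be the largest absolute value of an entry of $\bfQ$, and $\eta$ its smallest positive entry.
Let $w$ be the least $j\ge1$ such that $|\bfQ|^j$ has no zero entry, where $|\bfQ|$ is the entrywise absolute value.
In particular, any allele can be reached from any other in at most $w$ jumps.
Inequalities between vectors are meant coordinatewise.

\begin{lem}\label{l:tree}
There is an $s\in(0,1/2]$, depending only on $\bfQ$, such that the following hold for every topology $T$ with $n$ leaves and every pattern $\bfa$.
\begin{enumerate}[(i)]
\item If $\bfl\le\bfu$, then $P^T_{\bfl}(\bfa)\le\exp(\gamma\|\bfu-\bfl\|_1)\,P^T_{\bfu}(\bfa)$.
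\item For all $\bfl$ and $\bfl'$, we have $\|P^T_{\bfl}-P^T_{\bfl'}\|_1\le2\gamma\|\bfl-\bfl'\|_1$.
\item If $0<f\le1/(2\eta)$ and all external branches have length at least $f$, then $P^T_{\bfl}(\bfa)^s\ge(\eta f)^n$.
\end{enumerate}
\end{lem}

Bounds like (ii) are usually obtained by coupling, as in \citet{mossel}; here (ii) is a consequence of (i).

\section{The contraction theorem}\label{s:result}

Let $\theta_0=(T_0,\bfx_0)$ be the true tree, and let $\tilde f_n$ be the smaller of $1/(2\eta)$ and half the length of its shortest external branch.
The conditions of \citet{kkk} involve the constant
\[
B_n:=\frac{4\gamma\,w!\,D_n(n-1)|H|^{n-1}}
{\min_\alpha r(\alpha)\,\big\{\inf_{\alpha,\,t\ge0}\exp(t\bfQ)_{\alpha\alpha}\big\}^{n-2}\,\eta^{nw}}.
\]
Given positive sequences $f_k$, $g_k$ and $\zeta_k$, define a sieve and a neighborhood of the truth by
\begin{align*}
\Theta_k&:=\{(T,\bfx):T\in\TTT_n,\ \bfx\in L_{f_k}(T)\cap U_{g_k}(T)\},\\
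V_k&:=\{(T_0,\bfx):\bfx\in L_{\tilde f_n}(T_0),\ \|\bfx-\bfx_0\|_2\le B_n^{-1}\tilde f_n^{nw}\zeta_k^2\}.
\end{align*}

\begin{thm}\label{t:main}
Let $n=n_k$, and if $n_k$ is unbounded, adopt the scale convention \eqref{e:scale}.
Let $\zeta_k\le\eps_k\to0$, $k\zeta_k^2\to\infty$, $f_k\to0$ and $g_k\to\infty$.
Assume that, for some $C>0$ and all large $k$,
\begin{align}
|\TTT_n|\Big(\frac{4B_ng_k}{\eps_k^2f_k^{nw}}\Big)^{m_n^*}&\le\exp(k\eps_k^2),\label{c:entropy}\\
\Pi(\Theta\setminus\Theta_k)&\le\exp(-(C+4)k\zeta_k^2),\label{c:remaining}\\
\Pi(V_k)&\ge\exp(-Ck\zeta_k^2).\label{c:prior}
\end{align}
Then there is a constant $M$ such that, with $s$ as in Lemma~\ref{l:tree} and for all large $k$,
\[
\bbE\,\Pi\big(d_H(P_\theta,P_0)>M\eps_k\mid\data\big)\le\exp(-sk\zeta_k^2).
\]
In particular, the posterior contracts at rate $\eps_k$.
\end{thm}

Conditions \eqref{c:entropy}--\eqref{c:prior} are the entropy, remaining mass and prior mass conditions of \citet[Theorem~2]{kkk}, with the same constants.
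Hellinger contraction is what they mean by convergence to $(T_0,\bfx_0)$ at rate $\eps_k$; see their Sections~2.1 and~5.
Their displayed definition of $d_H$ omits the square root, and our conclusion covers that reading too because $d_H^2\le d_H$.
They also assume identifiability, and that the true trees are nested when $n_k\to\infty$.
We need neither assumption.

\begin{rmk}\label{r:scale}
The convention \eqref{e:scale} is not printed in the original statement, but it underlies the original proof.
There, the sieve for each topology is treated as a subset of $[0,g_k]^{m_n^*}$, and a covering number of that cube is bounded by $X_k^{m_n^*}$, where
\[
X_k:=\frac{4B_ng_k}{\eps_k^2f_k^{nw}}.
\]
That step presupposes that the sieve lies in the cube and that $X_k\ge1$.
These two facts are all that we take from \eqref{e:scale}, and for bounded $n$ we do without them.
For unbounded $n$, the theorem becomes false if the convention is simply deleted; see the appendix.
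\end{rmk}

\section{Examples}\label{s:examples}

The two priors studied by \citet{kkk} have a common form.
The topology is uniform on $\TTT_n$, and independently of it the parameters are independent with $x_i\sim\operatorname{Exp}(\lambda_i)$.

For the \emph{Kingman coalescent prior} \citep{kingman}, $\TTT_n$ consists of the $\prod_{j=2}^n\binom j2$ ranked, rooted binary topologies.
The $n-1$ parameters are the holding times between mergers, $\lambda_i=\binom{i+1}2$, and each branch length is a sum of holding times.
For the \emph{uniform prior}, $\TTT_n$ consists of the $(2n-5)!!$ unrooted binary topologies.
The $2n-3$ parameters are the branch lengths, and $\lambda_i=\lambda$ is a constant.

Both parametrizations satisfy \eqref{e:scale}.
Moreover, both priors put enough mass on trees slightly \emph{longer} than the truth for Lemma~\ref{l:tree}(i) to bound the denominator deterministically.
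This gives the following corollary of the proof of Theorem~\ref{t:main}.

\begin{cor}\label{c:examples}
For either prior, suppose that $n\log k=o(k)$ and that the true parameters satisfy
\begin{equation}\label{e:truth}
\sum_i\lambda_ix_{0,i}=O(n\log k).
\end{equation}
Then the posterior contracts at rate $\sqrt{(n\log k)/k}$.
\end{cor}

Condition \eqref{e:truth} holds for any fixed tree.
It also holds almost surely when $\bfx_0$ consists of the initial coordinates of an infinite-leaf tree drawn from the prior, as constructed by \citet[Section~4]{kkk}.
Indeed, the $\lambda_ix_{0,i}$ are then independent $\operatorname{Exp}(1)$ variables, and the strong law of large numbers applies.
Their Corollaries~1 and~2, whose proofs likewise use almost sure properties of the infinite tree, require $n^2=O(\log k)$ and give the rate $k^{-1/2}(\log k)^{3/4+\beta/2}$ for $\beta>1$.
In that regime Corollary~\ref{c:examples} gives $k^{-1/2}(\log k)^{3/4}$.

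\section{Discussion}\label{s:discussion}

The log-likelihood of a tree is not uniformly Lipschitz in the branch lengths, because shrinking branches can make a pattern nearly impossible.
A two-sided estimate therefore needs a lower bound $f$ on external branches, and this is the source of the factor $f^{-nw}$ in the original argument.
The numerator of the posterior only calls for a one-sided estimate, and in the direction of longer branches the constant is $\gamma$.
Accordingly, our proof never uses the restriction to $L_{f_k}(T)$, which could be deleted from the definition of $\Theta_k$.
Short branches matter only for the denominator, since \eqref{c:prior} allows all the prior mass near the truth to sit on shorter trees.

\citet[Section~5]{kkk} suggest that the super-exponential sequence length in their examples can be reduced.
Corollary~\ref{c:examples} shows that any $k$ of larger order than $n\log n$ suffices for Hellinger consistency.
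Like theirs, our rates concern the distribution of site patterns.
Rates for the topology or the branch lengths would also require lower bounds on $d_H$ in terms of a distance between trees, which we do not address.

\section{Proofs of main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}

We take $k$ large and drop the index $k$ from $\eps,\zeta,f,g,X$ and $V$.
Put $\Lambda:=\gamma(2n-2)m_n^*D_n$.
Since $m_n^*\le2n-2\le|H|^{n-1}$, the definition of $B_n$ gives
\begin{equation}\label{e:B}
2\Lambda\le\eta^{nw}B_n.
\end{equation}
Let $F:=\{\theta:d_H(P_\theta,P_0)>M\eps\}$, where $M>1$ will be chosen below.

\paragraph{Step 1: rounding up.}
Call a finite set $G$ of pairs $(T,\bfu)$ an \emph{upper net} for $S\subseteq\Theta$ if, for each $(T,\bfx)\in S$, some $(T,\bfu)\in G$ satisfies
\[
\psi_T(\bfx)\le\bfu,\qquad\gamma\|\bfu-\psi_T(\bfx)\|_1\le\eps^2.
\]
The length vector $\bfu$ need not lie in the range of $\psi_T$.
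We claim that $\Theta_k$ has an upper net with $|G|\le\exp(Kk\eps^2)$ for a constant $K$.

Suppose \eqref{e:scale} holds.
Comparing it with \eqref{e:lip} as $\|\bfx\|_\infty\to\infty$ shows that $m_n^*D_n\ge1$, so $\Lambda\ge\gamma$.
Since $\eta f\le1$ for large $k$, \eqref{e:B} gives $X\ge8\Lambda g/\eps^2\ge1$.
For each $T$, cut $(0,g]^{m(T)}\supseteq U_g(T)$ into $\lfloor X\rfloor^{m(T)}$ equal cubes, whose side is at most $2g/X\le\eps^2/\Lambda$.
For each cube, let $\bfu$ be the coordinatewise supremum of $\psi_T$ over it.
These pairs form an upper net by \eqref{e:lip}, and there are at most $\exp(k\eps^2)$ of them by \eqref{c:entropy}.

If instead $n$ is bounded, round every branch length up to a multiple of $\eps^2/(2n\gamma)$.
For any $n$, this gives an upper net for the trees with all branches shorter than $g$, of size
\begin{equation}\label{e:grid}
|G|\le|\TTT_n|\,\lceil2n\gamma g/\eps^2\rceil^{2n}.
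\end{equation}
For bounded $n$ we get $\log|G|=O(\log(g/\eps^2))$.
Also $4B_nf^{-nw}\to\infty$, so \eqref{c:entropy} implies $\log(g/\eps^2)\le k\eps^2$, and the claim follows.

\paragraph{Step 2: the numerator.}
Let $G$ be an upper net for a measurable set $S$, and let $\theta\in F\cap S$ be rounded up to $(T,\bfu)\in G$.
Lemma~\ref{l:tree}(i) gives $R(P_\theta)\le\exp(k\eps^2)R(P^T_{\bfu})$.
Lemma~\ref{l:tree}(ii) and \eqref{e:hell} give $d_H(P_\theta,P^T_{\bfu})\le\eps$, so that $d_H(P^T_{\bfu},P_0)>(M-1)\eps$.
Hence, for every data set,
\[
Z(F)\le Z(\Theta\setminus S)+\exp(k\eps^2)
\sum_{\substack{(T,\bfu)\in G\\ d_H(P^T_{\bfu},P_0)>(M-1)\eps}}R(P^T_{\bfu}).
\]
The square root is subadditive and concave, so \eqref{e:moments} yields
\begin{equation}\label{e:num}
\bbE\sqrt{Z(F)}\le\sqrt{\Pi(\Theta\setminus S)}+|G|\exp\Big(\Big[\frac12-(M-1)^2\Big]k\eps^2\Big).
\end{equation}
Take $S=\Theta_k$ and $(M-1)^2=K+(C+5)/2$.
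By Step~1, \eqref{c:remaining} and $\zeta\le\eps$,
\begin{equation}\label{e:num2}
\bbE\sqrt{Z(F)}\le2\exp(-(C+4)k\zeta^2/2).
\end{equation}

\paragraph{Step 3: the denominator.}
Fix $\theta\in V$, and write $p=P_0$, $q=P_\theta$ and $y=p/q$.
Lemma~\ref{l:tree}(iii) gives $q^s\ge(\eta\tilde f_n)^n$ pointwise.
Lemma~\ref{l:tree}(ii), \eqref{e:lip} and \eqref{e:B} give
\[
\|p-q\|_1\le2\Lambda\|\bfx-\bfx_0\|_2\le(\eta\tilde f_n)^{nw}\zeta^2\le(\eta\tilde f_n)^n\zeta^2.
\]
With sums taken over patterns, $\sum(p-q)=0$, and $\sum qy^s\le1$ by concavity.
Since $|y^s-1|\le|y-1|^s$ and $\sum|p-q|^{1+s}\le\|p-q\|_1^{1+s}$, we obtain
\[
\sum py^s=\sum qy^s+\sum(p-q)(y^s-1)\le1+\sum\frac{|p-q|^{1+s}}{q^s}\le1+\zeta^{2+2s}.
\]
Thus $\bbE[R(P_\theta)^{-s}]=(\sum py^s)^k\le\exp(sk\zeta^2)$ as soon as $\zeta^{2s}\le s$.
Now use $Z(\Theta)\ge Z(V)$, and apply Jensen's inequality to $z\mapsto z^{-s}$ under $\Pi(\cdot\mid V)$.
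By \eqref{c:prior},
\begin{equation}\label{e:den}
\bbE[Z(\Theta)^{-s}]\le\Pi(V)^{-s}\sup_{\theta\in V}\bbE[R(P_\theta)^{-s}]\le\exp(s(C+1)k\zeta^2).
\end{equation}

\paragraph{Step 4: the ratio.}
The ratio $Z(F)/Z(\Theta)$ is at most one, so raising it to the power $s/2$ does not decrease it.
The Cauchy--Schwarz inequality, followed by Jensen's inequality with $2s\le1$, gives
\[
\bbE\,\Pi(F\mid\data)\le\big(\bbE[Z(F)^s]\,\bbE[Z(\Theta)^{-s}]\big)^{1/2}
\le\big(\bbE\sqrt{Z(F)}\big)^s\big(\bbE[Z(\Theta)^{-s}]\big)^{1/2}.
\]
By \eqref{e:num2} and \eqref{e:den}, the right-hand side is at most $2^s\exp(-3sk\zeta^2/2)$.
This is at most $\exp(-sk\zeta^2)$ for large $k$, and contraction follows by Markov's inequality.\qed

\subsection{Proof of Corollary \ref{c:examples}}

For both priors $|\TTT_n|\le n^{2n}$, there are at most $2n$ parameters, each branch length is a sum of distinct parameters, and $\lambda_i\ge\lambda_1>0$.
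Take $k$ large, so that $n\le k$.
Put $\eps^2=(n\log k)/k$, and define $F$ as above.

Let $W$ be the set of $(T_0,\bfx)$ with $x_{0,i}\le x_i\le x_{0,i}+k^{-3}$ for all $i$.
Each tree in $W$ is obtained by lengthening the true branches by a total of at most $4n^2k^{-3}\le4/k$.
Hence $R(P_\theta)\ge e^{-4\gamma}$ on $W$, by Lemma~\ref{l:tree}(i).
By \eqref{e:truth} there is a constant $c$ such that, for every data set,
\[
Z(\Theta)\ge e^{-4\gamma}\Pi(W)=\frac{e^{-4\gamma}}{|\TTT_n|}\prod_ie^{-\lambda_ix_{0,i}}\big(1-e^{-\lambda_ik^{-3}}\big)\ge k^{-cn}.
\]

Let $S:=\{(T,\bfx):\|\bfx\|_\infty<k^2\}$, so that $\Pi(\Theta\setminus S)\le2n\exp(-\lambda_1k^2)$.
All branches of trees in $S$ are shorter than $2nk^2$.
After increasing $c$, \eqref{e:grid} therefore provides an upper net for $S$ with at most $k^{cn}$ elements.
Since $\exp(k\eps^2)=k^n$, \eqref{e:num} gives
\[
\bbE\,\Pi(F\mid\data)\le\bbE\sqrt{\frac{Z(F)}{Z(\Theta)}}
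\le k^{cn/2}\Big(\sqrt{2n}\,e^{-\lambda_1k^2/2}+k^{[c+1/2-(M-1)^2]n}\Big).
\]
The right-hand side tends to zero when $(M-1)^2\ge2c+1$.\qed

\section{Proof of the technical lemma}\label{s:technical}

We prove Lemma~\ref{l:tree}.
The matrix $\bfQ+\gamma\mathbf{I}$ has nonnegative entries, so every entry of
\begin{equation}\label{e:unif}
e^{\gamma t}\exp(t\bfQ)=\sum_{j\ge0}\frac{t^j}{j!}(\bfQ+\gamma\mathbf{I})^j
\end{equation}
is nondecreasing in $t\ge0$.
By \eqref{e:lik}, $\exp(\gamma\|\bfl\|_1)P^T_{\bfl}(\bfa)$ is then nondecreasing in every branch length, which is (i).

For (ii), first let $\bfl\le\bfu$ and $\delta:=\gamma\|\bfu-\bfl\|_1$.
By (i), $P^T_{\bfl}-P^T_{\bfu}\le(1-e^{-\delta})P^T_{\bfl}\le\delta P^T_{\bfl}$.
Summing positive parts gives $\|P^T_{\bfl}-P^T_{\bfu}\|_1\le2\delta$.
For general $\bfl$ and $\bfl'$, compare both with their coordinatewise maximum $\bfu$, for which $\|\bfu-\bfl\|_1+\|\bfu-\bfl'\|_1=\|\bfl-\bfl'\|_1$.

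For (iii), choose $s\in(0,1/2]$ so small that $2^{w-1/s}\le e^{-\gamma/(2\eta)}/w!$.
Any allele $\beta$ can be reached from any allele $\alpha$ in some number $j\le w$ of jumps, each of rate at least $\eta$.
Keeping only that path in \eqref{e:unif}, and using $\eta f\le1/2$, we get
\[
\exp(f\bfQ)_{\alpha\beta}\ge e^{-\gamma f}\frac{(\eta f)^j}{j!}\ge2^{w-1/s}(\eta f)^w\ge(\eta f)^{1/s}.
\]
For $t\ge f$, the rows of $\exp(t\bfQ)=\exp((t-f)\bfQ)\exp(f\bfQ)$ are averages of the rows of $\exp(f\bfQ)$, so their entries obey the same bound.
Given the internal alleles, the $n$ leaves are independent, and each takes its prescribed value with probability at least $(\eta f)^{1/s}$.
Hence $P^T_{\bfl}(\bfa)\ge(\eta f)^{n/s}$.\footnote{The unrooted tree with two leaves has no internal node. Root it at a leaf, and note that the entries of $r=r\exp(f\bfQ)$ obey the same bound.}\qed

\begin{thebibliography}{99}

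\bibitem[Barron et~al.(1999)]{barron}
A.~Barron, M.~J. Schervish, and L.~Wasserman.
The consistency of posterior distributions in nonparametric problems.
\emph{Ann. Stat.}, 27:536--561, 1999.

\bibitem[Dinh et~al.(2018)]{dinh}
V.~Dinh, L.~S.~T. Ho, M.~A. Suchard, and F.~A. Matsen~IV.
Consistency and convergence rate of phylogenetic inference via regularization.
\emph{Ann. Stat.}, 46:1481--1512, 2018.

\bibitem[Ghosal and van~der Vaart(2017)]{gvdv}
S.~Ghosal and A.~W. van~der Vaart.
\emph{Fundamentals of Nonparametric Bayesian Inference}.
Cambridge University Press, 2017.

\bibitem[Ghosal et~al.(2000)]{ggv}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart.
Convergence rates of posterior distributions.
\emph{Ann. Stat.}, 28:500--531, 2000.

\bibitem[Ingster and Suslina(2003)]{ingster}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

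\bibitem[Jensen(1953)]{jensen}
A.~Jensen.
Markoff chains as an aid in the study of Markoff processes.
\emph{Skand. Aktuarietidskr.}, 36:87--91, 1953.

\bibitem[Jiang(2014)]{jiang}
W.~Jiang.
Some simple formulas for posterior convergence rates.
\emph{Int. Sch. Res. Notices}, 2014:469340, 2014.

\bibitem[Kingman(1982)]{kingman}
J.~F.~C. Kingman.
The coalescent.
\emph{Stochastic Process. Appl.}, 13:235--248, 1982.

\bibitem[Kirichenko et~al.(2025)]{kkk}
A.~Kirichenko, L.~J. Kelly, and J.~Koskela.
Asymptotic guarantees for Bayesian phylogenetic tree reconstruction.
\emph{J. Am. Stat. Assoc.}, 120(551):1569--1579, 2025.
Statements and numbering are quoted from arXiv:2508.00995.

\bibitem[Mossel and Roch(2006)]{mossel}
E.~Mossel and S.~Roch.
Learning nonsingular phylogenies and hidden Markov models.
\emph{Ann. Appl. Probab.}, 16:583--614, 2006.

\bibitem[Roch and Sly(2017)]{roch}
S.~Roch and A.~Sly.
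Phase transition in the sample complexity of likelihood-based phylogeny inference.
\emph{Probab. Theory Related Fields}, 169:3--62, 2017.

\bibitem[Shen and Wasserman(2001)]{shen}
X.~Shen and L.~Wasserman.
Rates of convergence of posterior distributions.
\emph{Ann. Stat.}, 29:687--714, 2001.

\bibitem[Steel(2013)]{steel}
M.~A. Steel.
Consistency of Bayesian inference of resolved phylogenetic trees.
\emph{J. Theor. Biol.}, 336:246--249, 2013.

\bibitem[Walker(2004)]{walker}
S.~G. Walker.
New approaches to Bayesian consistency.
\emph{Ann. Stat.}, 32:2028--2043, 2004.

\bibitem[Walker et~al.(2007)]{wlp}
S.~G. Walker, A.~Lijoi, and I.~Pr\"unster.
On rates of convergence for posterior distributions in infinite-dimensional models.
\emph{Ann. Stat.}, 35:738--746, 2007.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation.
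\emph{Ann. Stat.}, 34:2180--2210, 2006.

\end{thebibliography}

\appendix

\section{Why a scale convention is needed}

This appendix justifies the last sentence of Remark~\ref{r:scale}, and is not used in the proofs above.
Changing the units of $\bfx$ leaves \eqref{c:remaining} and \eqref{c:prior} unchanged, but can make $B_n$ so small that \eqref{c:entropy} says nothing.
We turn this into a counterexample using the standard random-sign construction from minimax testing \citep[see][]{ingster}.

Let $H=\{0,1\}$ and $Q_{01}=Q_{10}=1$, and let $r$ be uniform.
Let $\TTT_n$ contain only the star with $n=k^7$ leaves, and let $\psi_T(\bfx)=c_n\bfx$ with $c_n>0$.
A branch of length $\ell$ flips the allele with probability $(1-e^{-2\ell})/2$.
The model is identifiable, because the correlations $e^{-2(\ell_b+\ell_{b'})}$ between leaves determine the lengths.
Let every true flip probability be $1/4$, so that the true trees are nested restrictions of an infinite star.

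Put $\delta=n^{-1/3}$.
For $\sigma\in\{-1,1\}^n$, let $P_\sigma$ be the pattern distribution with flip probabilities $1/4+\sigma_b\delta$.
The prior gives mass $\exp(-\sqrt k)$ to the truth, and spreads the rest evenly over these $2^n$ trees.
Take $\eps_k=\zeta_k=k^{-1/4}$, $f_k=1/k$, $g_k=k$ and $C=1$.
Then \eqref{c:remaining} and \eqref{c:prior} hold for large $k$.
So does \eqref{c:entropy} if $c_n$ is small enough, because $B_n$ is proportional to $c_n$.

The average $\bar R:=2^{-n}\sum_\sigma R(P_\sigma)$ has mean one.
It is the conditional expectation, given the leaves, of the corresponding average for the experiment in which the root alleles and all flips are observed.
The flips are independent, so Jensen's inequality gives
\[
\bbE[\bar R^2]\le4^{-n}\sum_{\sigma,\tau}\prod_b\Big(1+\frac{16}3\sigma_b\tau_b\delta^2\Big)^k
\le\Big[\cosh\Big(\frac{16}3k\delta^2\Big)\Big]^n
\le\exp\Big(\frac{128}9k^{-1/3}\Big)\to1.
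\]
Thus $\bar R\to1$ in probability, and the posterior mass of the true tree tends to zero in probability.

Finally, conditioning on the root writes each of $P_\sigma$ and $P_0$ as an equal mixture of two products of Bernoulli laws.
A component of $P_\sigma$ and a component of $P_0$ have success probabilities differing by at least $\delta$ in every coordinate.
Two such Bernoulli laws $p,q$ satisfy $\sum\sqrt{pq}\le\sqrt{1-\delta^2}$, by the Cauchy--Schwarz inequality applied to $\sum|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)\ge2\delta$.
Subadditivity of the square root then gives
\[
1-d_H(P_\sigma,P_0)^2\le2(1-\delta^2)^{n/2}\to0,
\]
uniformly in $\sigma$.
The posterior therefore concentrates on trees whose Hellinger distance from the truth tends to one.

\end{document}
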